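\documentclass{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\let\eps=\varepsilon
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\K{\mathcal{K}}
\def\osc{\mathrm{Osc}}
\def\var{\mathrm{Var}}
\def\KL{\mathrm{KL}}

\title{The optimal probability of deviation for estimators of the Hurst index in a stochastic differential equation with Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A scalar equation driven by fractional Brownian motion is observed at the times $k/n$. The Hurst index lies in a compact subinterval of $(1/2,1)$. The unknown coefficients obey given Lipschitz and growth bounds, and the diffusion coefficient is bounded away from zero. For observations on $[0,1]$ and $Cn^{-1/2}\ls\eps\ls c/\ln n$, the minimax probability of an error larger than $\eps$, near the index $H$, has a logarithm of exact order $-\min\{n\eps^2,(n\eps^2)^{2H/(2H+1)}(\ln n)^{2/(2H+1)}\}$. We also find the exact order for longer time intervals and for fixed $\eps$. Every sequence of estimators fails to be exponentially consistent for some fixed equation of this class with smooth coefficients.
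\end{abstract}

\maketitle

\section{Introduction}

Let $X$ solve the equation
\begin{equation}\label{sde}
X_t=\int_0^t f(X_s)\,ds+\int_0^t g(X_s)\,dB^H_s,\qquad t\gs0,
\end{equation}
in which $B^H$ is a fractional Brownian motion (fBm) and the last integral is Young's pathwise integral \cite{young}. The index $H$ belongs to a fixed interval $[H_0,H_1]$ with $1/2<H_0<H_1<1$. Any other nonrandom initial value reduces to zero by translation.

Fix $\alpha\in(1/H_0-1,1]$ and $L>1$. We write $\K$ for the class of pairs $(f,g)$ such that $g'$ exists and is $\alpha$-H\"older continuous, and
\[
|f(x)-f(y)|\ls L|x-y|,\quad |g'|\ls L,\quad |f(0)|\ls L,\quad g(0)\ls L,\quad g\gs 1/L .
\]
For such coefficients, \eqref{sde} has a unique continuous solution with locally finite $p$-variation for all $p>1/H$ (see \cite{lyons}, \cite{nr}). Its law is denoted by $\pr_{H,f,g}$. We observe the solution at the points $t_k=k/n\ls T$, where $1\ls T\ls\infty$, and we estimate $H$ without knowing $f$ or $g$.

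These equations satisfy the assumptions of Kubilius and Mishura \cite{km}, including the requirement that $\int_0^Tg^2(X_s)\,ds$ be separated from zero. They obtained the almost sure rate $n^{-1/4}(\ln n)^{1/4+\beta}$, $\beta>0$, for an estimator based on a ratio of quadratic variations. Almost sure rates were studied further in \cite{ksr}, and asymptotic normality in \cite{bl} and \cite{ks}. For an fBm with unknown scale, the optimal rate in probability is $n^{-1/2}$ \cite{bf}. Exponential inequalities for the quadratic variations of fBm lead to nonasymptotic confidence intervals \cite{bnp}, \cite{bc}. The proof in \cite{km} also starts from an exponential inequality for the noise, but this bound is lost in the pathwise passage to the solution. Tails of the solution itself are studied in \cite{cll} and \cite{bgw}. We know of no earlier determination of the optimal deviation probabilities for estimators of $H$ in \eqref{sde}.

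Our goal is to find how much of the bound $\exp(-cn\eps^2)$, valid for the probability of an error larger than $\eps$ when $X$ is an fBm, survives on $\K$. Put
\begin{equation}\label{exponent}
\ell=\ln n,\qquad \tau_H=\Big(\frac{\ell^2}{n\eps^2}\Big)^{\frac1{2H+1}},\qquad
\mathcal E(H,\eps)=n\eps^2\min\{T,\ell,\tau_H\}.
\end{equation}
For $\eps\ls(\ln L)/(3\ell)$ we prove that $\mathcal E(H,\eps)$ is the optimal worst-case exponent, up to constants. One estimator attains it for all such $\eps$ and all $H$ (Theorem \ref{main}). For $T=1$ this means that Gaussian concentration is attainable down to probabilities $\exp(-c\ln^2n)$, and no further. For $T=\infty$ it means that the best worst-case accuracy is of order $(n\ln n)^{-1/2}$, although there are infinitely many observations.

For fixed $\eps$ the optimal probability is a stretched exponential, whose order is found in Theorem \ref{fixed}. The loss does not come only from asking for uniformity: any sequence of estimators suffers it, along a subsequence, on one fixed equation (Theorem \ref{single}). For $T=1$ the bound $\exp(-cn\eps^2)$ is restored if either coefficient is bounded (Proposition \ref{bounded}).

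The exponent has the following origin. With probability $\exp(-C\ell^2\tau^{-2H})$, the noise carries the solution within time $\tau$ to a region where the drift exceeds the diffusion coefficient by a power of $n$. There the unknown fine structure of the drift conceals the noise. Only about $n\tau$ observations are then informative, and they mislead with probability $\exp(-Cn\tau\eps^2)$. The two costs balance at $\tau=\tau_H$.

Section 2 collects auxiliary results on $p$-variation and on fBm. Section 3 treats the growth and the second-order increments of the solution. In Section 4 we construct the equations used for the lower bounds. Section 5 contains the estimators and the main theorems.

\section{Preliminaries}

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $H_0,H_1,L$, and $n$ is assumed to exceed a threshold depending on the same quantities. We abbreviate $X_{t_k}$ to $X_k$ when the subscript is a grid index, and put $\Delta^{(2)}_kX=X_{k+1}-2X_k+X_{k-1}$.

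\subsection{Estimates in $p$-variation}

Fix $p\in(1/H_0,2)$, and let $V_p(u;I)$ be the $p$-variation seminorm of $u$ on an interval $I$. If $u$ is continuous and has finite $p$-variation, then $V_p^p(u;I)$ is a continuous superadditive function of $I$ \cite[Chapter 5]{fv}. The Love--Young inequality \cite{young} gives, for $s\in I$,
\begin{equation}\label{ly}
V_p\Big(\int_s^{\cdot}(F_t-F_s)\,du_t;I\Big)\ls CV_p(F;I)V_p(u;I).
\end{equation}
By Kolmogorov's criterion, each moment of $V_p(B^H;[0,2])$ is bounded uniformly in $H\in[H_0,H_1]$.

\begin{lem}\label{local}
There is a constant $\kappa>0$ with the following property. Let $(f,g)\in\K$, $|I|+V_p(B^H;I)\ls\kappa$ and $s\in I$. Put
\[
R_t=X_t-X_s-f(X_s)(t-s)-g(X_s)(B^H_t-B^H_s).
\]
Then
\begin{align}
V_p(X;I)&\ls 2|f(X_s)|\,|I|+2g(X_s)V_p(B^H;I),\label{loc1}\\
\sup_{t\in I}|R_t|&\ls C\big(|I|+V_p(B^H;I)\big)V_p(X;I).\label{loc2}
\end{align}
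\end{lem}

\begin{proof}
The Lipschitz conditions and \eqref{ly} bound $V_p(R;I)$ by the right-hand side of \eqref{loc2}. Since $R_s=0$, this proves \eqref{loc2}. If $C\kappa\ls1/2$, then $V_p(R;I)\ls V_p(X;I)/2$, and the triangle inequality gives \eqref{loc1}.
\end{proof}

\subsection{Gaussian properties of fractional Brownian motion}

Let $\|h\|_H$ be the Cameron--Martin norm of a path $h$ with $h(0)=0$. It is the least constant such that $|\int\psi\,dh|^2\ls\|h\|_H^2\var\int\psi\,dB^H$ for all step functions $\psi$. If $\psi$ is supported in $[0,\tau]$, then
\[
\var\int\psi\,dB^H=H(2H-1)\iint\psi(s)\psi(t)|s-t|^{2H-2}ds\,dt\ls2\tau^{2H-1}\int\psi^2 .
\]
Hence a path of finite norm is absolutely continuous, and
\begin{equation}\label{cm}
\int_0^\tau (h')^2\ls2\tau^{2H-1}\|h\|_H^2,\qquad \int_0^\tau|h'|\ls2\tau^H\|h\|_H .
\end{equation}
Borell's inequality \cite{borell} implies that if $A$ is a closed set of paths with $\pr(B^H\in A)\gs1/2$, then
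\begin{equation}\label{borell}
\pr\big(B^H=u+h\text{ for some }u\in A,\ \|h\|_H\ls r\big)\gs1-e^{-r^2/2},\qquad r\gs0 .
\end{equation}
The Cameron--Martin formula and the Cauchy--Schwarz inequality give, for every measurable $A$,
\begin{equation}\label{shift}
\pr(B^H\in A)\gs\pr(B^H+h\in A)^2\exp(-\|h\|_H^2).
\end{equation}

The sequence $Z_k=n^H\Delta_k^{(2)}B^H$ is stationary, with variance $4-4^H$ and covariance $O(j^{2H-4})$ at lag $j$. Its correlation at lag one is
\[
\rho(H)=-2+\frac98\cdot\frac{1-3^{-u}}{1-2^{-u}},\qquad u=2-2H .
\]
The logarithmic derivative in $u$ of the last fraction is negative, because $z/(e^z-1)$ is strictly decreasing. Thus $\rho'>0$, and the values at the endpoints give $-1/2<\rho(H)<0$. The probability of a sign change,
\[
\Pi(H)=\pr(Z_1Z_2<0)=\pi^{-1}\arccos\rho(H),
\]
therefore satisfies $\Pi'\ls-c$ on $[H_0,H_1]$.

\begin{lem}\label{dec}
There is a constant $q\gs1$ such that, for every finite family of nonnegative Borel functions $F_k$,
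\begin{equation}\label{decoup}
\E\prod_kF_k(Z_k,Z_{k+1})\ls\prod_k\big(\E F_k^q(Z_k,Z_{k+1})\big)^{1/q}.
\end{equation}
If $0\ls F\ls1$, then for all $m\gs1$ and $\delta>0$
\begin{equation}\label{maximal}
\pr\Big(\sup_{j\gs m}\Big|\frac1j\sum_{k=1}^jF(Z_k,Z_{k+1})-\E F(Z_1,Z_2)\Big|>\delta\Big)\ls Ce^{-cm\delta^2}.
\end{equation}
\end{lem}

\begin{proof}
By \cite[Theorem 1]{cdp}, the inequality \eqref{decoup} holds for centered jointly Gaussian vectors whenever their joint covariance matrix is at most $q$ times its block diagonal part. Here the joint matrix has bounded norm, since the covariances are summable. The diagonal blocks have eigenvalues at least $(4-4^{H_1})/2$. So a suitable $q$ exists.

Let $S_j$ be the centered partial sums of $F(Z_k,Z_{k+1})$. By \eqref{decoup} and Hoeffding's lemma, $\E e^{s(S_j-S_i)}\ls e^{Cs^2|j-i|}$ for all real $s$. Dudley's inequality in its tail form \cite[Section 8.1]{versh} gives
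\[
\pr\big(\max_{j\ls J}|S_j|>v\big)\ls Ce^{-cv^2/J}.
\]
Take $J=2^{i+1}m$ and $v=2^im\delta$, and sum over $i\gs0$. This proves \eqref{maximal} when $m\delta^2\gs1$. In the other case it is trivial.
\end{proof}

Next we split off from fBm a component with independent increments on the grid. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables. Let $\Gamma$ be the continuous process that starts at zero and has slope $\zeta_k$ on $[k-1,k]$. We write $\osc(u;I)$ for the oscillation of $u$ on $I$.

\begin{lem}\label{split}
There are a constant $a>0$ and continuous Gaussian processes $U^H$, $H\in[H_0,H_1]$, jointly independent of $\Gamma$, such that $U^H+a\Gamma$ is an fBm with index $H$ and, for all $k\gs1$,
\[
\E\,\osc^2(U^H;[k-1,k])\ls C,\qquad \E\,\osc^2(U^{H'}-U^H;[k-1,k])\ls C(H'-H)^2 .
\]
Moreover, the path $t\mapsto\min(t/\tau,1)$ has Cameron--Martin norm at most $C\tau^{-H}$.
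\end{lem}

\begin{proof}
We have $\var\int\psi\,dB^H=\int|\widehat\psi|^2\mu_H\,d\omega$, where $\mu_H(\omega)=c_H|\omega|^{1-2H}$ and $c_H$ is positive and smooth in $H$. Put
\[
\mu_*(\omega)=\tfrac12\min_{H\in[H_0,H_1]}\mu_H(\omega)\gs c\min(1,|\omega|^{1-2H_1}).
\]
For a finite real sequence $(b_k)$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
\Big|\sum_kb_k\int_{k-1}^k\psi\Big|^2\ls C\int|\widehat\psi|^2\mu_*\,d\omega\int\Big|\sum_kb_ke^{ik\omega}\Big|^2\min(1,|\omega|^{2H_1-3})\,d\omega .
\]
The last integral is at most $C\sum b_k^2$, because $2H_1-3<-1$. Hence, for some $a>0$,
\begin{equation}\label{dom}
a^2\var\int\psi\,d\Gamma=a^2\sum_k\Big(\int_{k-1}^k\psi\Big)^2\ls\int|\widehat\psi|^2\mu_*\,d\omega .
\end{equation}
Thus the Gaussian process with stationary increments and spectral density $\mu_*$ has the law of $U_*+a\Gamma$, where $U_*$ is a centered Gaussian process independent of $\Gamma$. Let $U^H$ be the sum of $U_*$ and an independent process with spectral density $\mu_H-\mu_*$. We use the same white noise for all $H$ in the spectral representation of the latter process.

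The increments of $U^H$ have variance at most $|t-s|^{2H}$. Further,
\[
|\partial_H\sqrt{\mu_H-\mu_*}|\ls C(1+|\ln|\omega||)\sqrt{\mu_H}.
\]
Uniformly in $H$, the square of this bound is integrable on $[-1,1]$ and bounded outside it. So the increments of $U^{H'}-U^H$ have variance at most $C(H'-H)^2|t-s|$ for $|t-s|\ls1$. Kolmogorov's criterion gives continuity and both moment bounds.

Finally, \eqref{dom} shows that $\min(t,1)$ has norm at most $1/a$. The last assertion follows by self-similarity.
\end{proof}

\section{The growth and the second-order increments of the solution}

In this section $(f,g)\in\K$. The first proof combines \eqref{borell} with a greedy partition, as in \cite{cll}.

\begin{lem}\label{growth}
For $\tau>0$ and $r\gs0$, with probability at least $1-e^{-r^2/2}$,
\[
\ln\big(1+\sup_{t\ls\tau}|X_t|\big)\ls C(1+\tau+\tau^Hr).
\]
If in addition $g\ls L$, then $\sup_{t\ls1}|X_t|\ls C(1+r)$ with at least the same probability.
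\end{lem}

\begin{proof}
Apply \eqref{borell} to the set of paths $u$ with $\sum_{0\ls j<\tau}V_p^p(u;[j,j+1])\ls C(1+\tau)$, and write $B^H=u+h$. Cut $[0,\tau]$ at the integers. Cut it further, from left to right, whenever
\[
|I|+V_p^p(u;I)+\int_I|h'|
\]
reaches a small constant on the current piece $I$. If this constant is small enough, Lemma \ref{local} applies on every piece. By superadditivity and \eqref{cm}, there are at most $C(1+\tau+\tau^Hr)$ pieces. By \eqref{loc1}, the quantity $1+|X|$ grows by at most a constant factor on each of them. This proves the first claim.

If $g\ls L$, then \eqref{loc1} gives $1+\sup_I|X|\ls(1+C|I|)(1+|X_s|)+C$, where $s$ is the left endpoint of $I$. Iteration proves the second claim.
\end{proof}

Define the errors $e_k$ by
\begin{equation}\label{ek}
n^H\Delta^{(2)}_kX=g(X_k)(Z_k+e_k).
\end{equation}

\begin{lem}\label{errors}
Let $n^{-1/2}\ell^{-1}\ls\delta\ls1$ and $r\gs0$. With probability at least $1-e^{-r^2/2}$, at most $C\ell n^{H_1-1}r^2/\delta$ indices $k\ls n\ell$ satisfy both $|f(X_k)|\ls\sqrt{n\delta}$ and $|e_k|>\delta$.
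\end{lem}

\begin{proof}
Put $I_k=[t_{k-1},t_{k+1}]$ and $v_k=V_p(B^H;I_k)$. If $v_k\ls\kappa/2$, apply Lemma \ref{local} with $s=t_k$. The terms $f(X_k)(t-t_k)$ cancel in the second-order increment. Since $g\gs1/L$, we get
\[
|e_k|\ls Cn^Hv_k^2+Cn^{H-2}\big(1+f^2(X_k)\big).
\]
If $|f(X_k)|\ls\sqrt{n\delta}$, the second term is at most $Cn^{H_1-1}\delta\ls\delta/2$. So, for a small constant $c'$, such an index has $|e_k|\ls\delta$ whenever $v_k\ls2c'(\delta n^{-H})^{1/2}$.

Let $A$ be the set of paths with $V_p(u;I_k)\ls c'(\delta n^{-H})^{1/2}$ for all $k\ls n\ell$. The variables $n^Hv_k$ have bounded moments of every order, and $\delta n^H\gs n^{H_0-1/2}/\ell$. A union bound gives $\pr(B^H\in A)\gs1/2$.

On the event in \eqref{borell}, an index of the kind being counted must have $\int_{I_k}|h'|>c'(\delta n^{-H})^{1/2}$. On the other hand, \eqref{cm} gives
\[
\sum_{k\ls n\ell}\Big(\int_{I_k}|h'|\Big)^2\ls\frac4n\int_0^{\ell+1}(h')^2\ls\frac{C\ell r^2}n .
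\]
The bound on the number of indices follows.
\end{proof}

\section{Equations whose solutions conceal the Hurst index}

We use the method of two mixed hypotheses \cite[Section 2.7]{tsyb}. Throughout this section $H_0\ls H<H'\ls H_1$ and $\eta=H'-H$. We compare the noises
\[
W^0=B^H,\qquad W^1=\sigma B^{H'}
\]
in either of the following two cases:
\begin{equation}\label{cases}
\sigma=n^\eta\ls L,\quad \mathcal I=\eta^2;\qquad\text{or}\qquad \sigma=1,\quad \mathcal I=\ell .
\end{equation}
The next lemma shows that $\mathcal I$ bounds the information in one observation. We write $\KL$ for relative entropy.

\begin{lem}\label{entropy}
Let $b$ be continuously differentiable with $|b'|\ls\Lambda\ls n$, and let $h$ be a nonrandom continuous path with $h(0)=0$. For $i=0,1$, let $Q_i$ be the law of $(Y_{t_1},\dots,Y_{t_m})$, where
\[
Y_t=\int_0^tb(Y_s)\,ds+W^i_t+h(t).
\]
Then $\KL(Q_1\|Q_0)\ls Cm(\mathcal I+\Lambda^2n^{-2})$.
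\end{lem}

\begin{proof}
Put $s=\sigma n^{-\eta}\ls1$. By Lemma \ref{split}, we may take
\[
W^0_t=n^{-H}(U^H+a\Gamma)_{nt},\qquad W^1_t=sn^{-H}(U^{H'}+a\Gamma)_{nt}.
\]
Let $D_k=\osc(sU^{H'}-U^H;[k-1,k])$. Then $\E D_k^2\ls C\eta^2$ in the first case of \eqref{cases}, and $\E D_k^2\ls C$ in the second.

Given $(U^H,U^{H'})$, both sampled sequences are Markov chains. Start them at time $t_{k-1}$ from a common point. Let $F_i(z)$ be the value at $t_k$ when the piecewise linear part of $W^i$ has increment $an^{-H}z$ on this step. The next values of the chains are $F_0(\zeta)$ and $F_1(s\zeta)$, with $\zeta$ standard normal. The variational equation and Gronwall's lemma give
\[
e^{-\Lambda/n}\ls\frac{F_i'}{an^{-H}}\ls e^{\Lambda/n},\qquad |F_1-F_0|\ls Cn^{-H}D_k .
\]
Thus $F_0^{-1}(F_1(z))=z+J(z)$, where $|J|\ls CD_k$ and $|\ln(1+J')|\ls2\Lambda/n$. By a change of variables, the relative entropy of the two transition laws equals
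\[
\E\Big[\ln\frac1s+\frac{(s\zeta+J(s\zeta))^2-\zeta^2}2-\ln\big(1+J'(s\zeta)\big)\Big].
\]
This is always at most $\ell+C+CD_k^2$. If $s=1$, the identity $\E\zeta J(\zeta)=\E J'(\zeta)$ turns it into
\[
\E\big[J^2/2+J'-\ln(1+J')\big]\ls C(D_k^2+\Lambda^2n^{-2}).
\]
Sum over the steps by the chain rule. Averaging over $(U^H,U^{H'})$ and using convexity of relative entropy completes the proof.
\end{proof}

We shall also use the standard consequence of the data processing inequality
\begin{equation}\label{klevent}
Q_1(D)\gs\tfrac14\quad\Longrightarrow\quad Q_0(D)\gs\tfrac1{16}\exp\big(-4\KL(Q_1\|Q_0)\big).
\end{equation}

We now define the drift. Put
\[
M=n^5,\qquad a_j=M\Big(1+\frac1{20n}\Big)^j,\qquad d_j=a_{j+1}-a_j=\frac{a_j}{20n},\qquad j\gs0 .
\]
Fix a smooth nonzero function $\phi\gs0$, supported in $(0,1)$, with $|\phi'|\ls1/2$. For $\theta=(\theta_j)_{j\gs0}$ with $0\ls\theta_j\ls1$, let
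\[
f_\theta(x)=\frac12\sqrt{1+x^2}+\sum_{j\gs0}\theta_jd_j\,\phi\Big(\frac{x-a_j}{d_j}\Big).
\]
This function is smooth and positive, with $f_\theta(0)=1/2$ and $|f_\theta'|\ls1$. When $\theta$ is random, its coordinates are independent, uniform on $[0,1]$, and independent of the noise.

There are two designs for the diffusion coefficient. Each comes with a level $x_*$ and a number of steps $m$.

\emph{Design A.} Here $g=1$, $x_*=2M$ and $m=\lceil24n\ell\rceil$.

\emph{Design B.} Given $\tau\in[n^{-1/2},\ell]$, put
\[
\lambda=\frac{10\ell}{\min(\tau,1)},\qquad w=\frac M\lambda,\qquad x_*=M+w\ln\frac w2,\qquad m=\lceil49n\tau\rceil ,
\]
and
\[
G(x)=\begin{cases}\min(x-\ell,\,M-x),&x\ls M-w,\\ w\,e^{-(x-M+w)/w},&x\gs M-w.\end{cases}
\]
Let $g_0=\max(1,G/2)$ and $g=g_0*\chi$, where $\chi$ is a fixed smooth probability density supported in $[-1,1]$ with $\int|\chi'|\ls2$. Then $g_0/2\ls g\ls2g_0$, and $g=1$ outside $[\ell,x_*-w+1]$.

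In both designs $g\gs1$, $g(0)=1$, $|g'|\ls1/2$ and $|g''|\ls1$. Hence $(f_\theta,g)$ and $(f_\theta,\sigma g)$ belong to $\K$. In both designs we also have
\begin{equation}\label{design}
t_m\ls50\ell,\qquad a_1\ls x_*\ls2M,\qquad g=1\ \text{ on }\ [(1-1/n)x_*,\infty).
\end{equation}

Put $\Psi(x)=\int_0^xdu/g(u)$. By the chain rule for Young integrals, the substitution $Y=\Psi(X)$ transforms
\begin{equation}\label{driven}
dX=f_\theta(X)\,dt+g(X)\,dW,\qquad X_0=0,
\end{equation}
into $dY=b(Y)\,dt+dW$, where
\[
b(\Psi(x))=\frac{f_\theta(x)}{g(x)}>0,\qquad b'(\Psi(x))=f_\theta'(x)-\frac{f_\theta(x)g'(x)}{g(x)} .
\]
In Design A we have $|b'|\ls\Lambda=1$. In Design B we have $|b'|\ls\Lambda=C\lambda$. Indeed, on $[\ell,M/2]$ we have $f_\theta\ls C\ell g$. On $[M/2,2M]$ we have $f_\theta\ls CM$ and $|g'|\ls g/w$, the latter inequality being inherited from $g_0$. Elsewhere $g'=0$. In both designs, therefore,
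\begin{equation}\label{Lambda}
\Lambda\ls n,\qquad m\Lambda^2n^{-2}\ls C\ell^3n^{-1/2}\ls1 .
\end{equation}

\begin{lem}\label{escape}
There is a nonrandom path $h$, not depending on $\theta$, such that for every $\theta$ the solution of \eqref{driven} with $W=W^1+h$ satisfies $\pr(X_m\gs x_*)\gs1/2$. In Design A one may take $h=0$. In Design B one may take $h$ with $\|h\|_H\ls C\ell\tau^{-H}$ and $\|h\|_{H'}\ls C\ell\tau^{-H'}$.
\end{lem}

\begin{proof}
In Design A, the inequality $f_\theta(x)\gs(1+x)/4$ gives
\[
1+X_t\gs e^{t/4}\Big(1+\int_0^te^{-s/4}\,dW^1_s\Big).
\]
At $t=t_m$ the integral is nonnegative with probability $1/2$, and $e^{t_m/4}\gs n^6>1+x_*$.

In Design B, put $y_1=\Psi(M-w)$ and $y_2=\Psi(x_*+w)=\Psi(x_*)+w$. Integration of $1/g_0$ gives $y_1\ls C\ell$ and
\[
\Psi(x)-y_1\ls6w/g_0(x),\qquad M-w\ls x\ls x_*+w .
\]
On the same interval $f_\theta/g\gs M/(8g_0)$. Hence
\begin{equation}\label{repel}
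y_2-y_1\ls6w,\qquad b(y)\gs\frac\lambda{48}(y-y_1)\quad\text{for }y_1\ls y\ls y_2 .
\end{equation}
Take $h(t)=(y_1+2\ell)\min(t/\tau,1)$. The bounds for its norms follow from Lemma \ref{split}.

Since $\E\sup_{t\ls t_m}|W^1_t|\ls C\ell^{H_1}$, this supremum is at most $\ell$ with probability at least $1/2$. We work on that event. The function $v(t)=\ell+\int_0^tb(Y_s)\,ds$ is increasing, and $Y_t-y_1\gs v(t)$ on $[\tau,t_m]$. If $Y\ls y_2$ throughout this interval, then \eqref{repel} gives $v'\gs\lambda v/48$ there. Consequently
\[
6w\gs v(t_m)\gs e^{\lambda\tau}\gs n^{10},
\]
which is false. So $Y$ exceeds $y_2$ at some time in $[\tau,t_m]$. Up to time $t_m$ it can then decrease by at most $2\ell\ls w$. Hence $Y_{t_m}\gs\Psi(x_*)$.
\end{proof}

Next we show that observations made beyond the level $x_*$ hardly depend on the noise. If $a_i\ls X_k<a_{i+1}$ with $i\gs1$, put $i_k=i$ and
\[
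S_k=(X_k,\theta_{i-1},\theta_i,\theta_{i+1}).
\]

\begin{lem}\label{forget}
In either design, let $\theta$ be random. Let $W$ in \eqref{driven} be a fixed continuous path with $W_0=0$ and
\begin{equation}\label{good}
|W_t|\ls n(1+t),\qquad t\gs0 .
\end{equation}
On $\{X_m\gs x_*\}$, the conditional law of $(X_k)_{k>m}$ given $(X_1,\dots,X_m,S_m)$ is within total variation distance $C\ell/n$ of a law $\mathcal L(S_m,\cdot)$ that does not depend on $W$.
\end{lem}

\begin{proof}
Put
\[
\beta_k=40n^{-3}(2+t_k)\Big(1+\frac1{20n}\Big)^{m-k},\qquad k\gs m .
\]
By \eqref{design}, $\sup_k\beta_k\ls C\ell n^{-3}$ and $\sum_k\beta_k\ls C\ell n^{-2}$.

Suppose that $X_k=x\gs x_*$ and $i=i_k>k-m$. This holds for $k=m$, and we shall see that it passes from $k$ to $k+1$. By \eqref{good}, the oscillation of $W$ on $[0,t_{k+1}]$ is at most $\beta_kd_i$. The drift is positive. So, up to time $t_{k+1}$, the solution cannot descend by more than $\beta_kd_i$ within the half-line in \eqref{design}. It follows that
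\begin{equation}\label{noreturn}
X_t<a_{i+2}\ \text{ on }[0,t_k],\qquad X_t\gs x-\beta_kd_i>a_{i-1}\ \text{ on }[t_k,t_{k+1}],
\end{equation}
and that $g(X_t)=1$ on $[t_k,t_{k+1}]$.

Rescale this step by $z(t)=(X_{t_k+t/n}-x)/d_i$, $0\ls t\ls1$, and separate the term of the drift that contains $\theta_{i+4}$. We obtain
\begin{equation}\label{rescaled}
z(t)=\int_0^t\big(\bar f(z(s))+u\bar\phi(z(s))\big)\,ds+v\overline W(t),\qquad u=\frac{\theta_{i+4}}n,\quad v=\beta_k ,
\end{equation}
where $|\overline W|\ls1$ and
\[
\bar\phi(z)=\frac{d_{i+4}}{d_i}\,\phi\Big(\frac{x+d_iz-a_{i+4}}{d_{i+4}}\Big).
\]
The function $\bar f$ does not involve $\theta_{i+4}$. On $[-1/2,12]$ it satisfies $\bar f=10+O(1/n)$ and $|\bar f'|+|\bar f''|\ls C/n$. The function $\bar\phi$ is nonnegative and supported in $[3,6]$. Its integral is at least $c$ and its $C^2$ norm is at most $C$.

Regard $u$ and $v$ as parameters, with $|u|\ls2/n$ and $0\ls v\ls\beta_k$. Then $z(t)=10t+O(1/n)$ uniformly. In particular $X_{k+1}>x$ and $i_{k+1}\gs i+8$, which completes the induction.

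By the first part of \eqref{noreturn} and uniqueness, the event $\{X_m\gs x_*,\ i_k=i\}$ depends only on $\theta_0,\dots,\theta_{i+1}$. On this event the same is true of the path up to $t_k$. Hence, conditionally on this event and on $\theta_0,\dots,\theta_{i+1}$, the remaining $\theta_j$ are independent and uniform. By the second part of \eqref{noreturn}, the next step does not involve $\theta_j$ with $j<i-1$. Thus, given $(X_1,\dots,X_m,S_m)$, the sequence $(S_k)_{k\gs m}$ is a Markov chain. A transition consists of drawing new variables $\theta_j$, $j\gs i+2$, and solving \eqref{rescaled}. Let $\mathcal L(S_m,\cdot)$ be the law of the successive positions when all transitions are made with $v=0$. It does not depend on $W$.

To compare the two transitions from one state, fix all the new variables except $\theta_{i+4}$. Write $F(u,v)=z(1)$. The variational equations and Gronwall's lemma bound all partial derivatives of $F$ of orders one and two by $C$. Moreover,
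\[
\partial_uF=\int_0^1\bar\phi(z(t))\exp\Big(\int_t^1(\bar f'+u\bar\phi')(z(s))\,ds\Big)dt\gs c .
\]
For $0\ls u\ls1/n$, define $R(u)$ by $F(R(u),0)=F(u,\beta_k)$. The preceding bounds show that $R$ is well defined and that
\[
|R(u)-u|+|R'(u)-1|\ls C\beta_k .
\]
For $u$ uniform on $[0,1/n]$, the laws of $R(u)$ and $u$ are therefore at total variation distance at most $Cn\beta_k$. The same holds for $F(u,\beta_k)$ and $F(u,0)$.

Since $i_{k+1}-1>i+4$, the next state is the same function of $z(1)$ and of the fixed variables in both cases. So the transition laws differ by at most $Cn\beta_k$. Coupling the chains step by step gives the total bound $Cn\sum_k\beta_k\ls C\ell/n$.
\end{proof}

Let $P_0$ and $P_1$ be the averages over $\theta$ of $\pr_{H,f_\theta,g}$ and $\pr_{H',f_\theta,\sigma g}$.

\begin{prop}\label{twopoint}
For every event $A$ determined by the infinite sequence $(X_k)_{k\gs1}$,
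\[
P_0(A)+P_1(A^c)\gs ce^{-C\mathcal J},
\]
where $\mathcal J=n\ell\,\mathcal I$ in Design A and $\mathcal J=n\tau\mathcal I+\ell^2\tau^{-2H}+\ell^2\tau^{-2H'}$ in Design B.
\end{prop}

\begin{proof}
We use $P_i$ also for the joint law of $\theta$, the noise $W^i$ and the solution. Let $\psi$ be the probability of $A$ when $X_1,\dots,X_m$ are continued according to $\mathcal L(S_m,\cdot)$. The events
\[
D_0=\{X_m\gs x_*,\ \psi\gs1/2\},\qquad D_1=\{X_m\gs x_*,\ \psi<1/2\}
\]
are determined by $(\theta,X_1,\dots,X_m)$.

By self-similarity on dyadic intervals, $\E\sup_t|W^i_t|/(1+t)\ls C$. Gaussian concentration then shows that \eqref{good} fails with probability at most $e^{-cn^2}$. Condition on the noise and apply Lemma \ref{forget}, with $C\ell/n\ls1/4$. This gives
\begin{equation}\label{reduce}
P_0(A)\gs\tfrac14P_0(D_0)-e^{-cn^2},\qquad P_1(A^c)\gs\tfrac14P_1(D_1)-e^{-cn^2}.
\end{equation}

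Let $Q_i$ be the law of $(\theta,X_1,\dots,X_m)$ when the noise is $W^i+h$, with $h$ from Lemma \ref{escape}. Apply Lemma \ref{entropy} for each $\theta$ and use \eqref{Lambda}. We obtain $\KL(Q_1\|Q_0)\ls C(1+\mathcal J)$.

By Lemma \ref{escape}, $Q_1(D_i)\gs1/4$ for at least one $i\in\{0,1\}$. For that $i$ we have $Q_i(D_i)\gs ce^{-C\mathcal J}$, by \eqref{klevent} if $i=0$ and trivially if $i=1$. Remove the shift by \eqref{shift}, applied for each $\theta$, and Jensen's inequality. Since $\sigma\gs1$, the squared norm of the shift is at most $C\mathcal J$. Hence $P_i(D_i)\gs ce^{-C\mathcal J}$. Finally, $\mathcal J\ls Cn\ell^2$, so the terms $e^{-cn^2}$ in \eqref{reduce} are negligible.
\end{proof}

\section{The optimal probability of deviation for estimators of the Hurst index}

Counting sign changes is a known way to estimate $H$ (see \cite{coeur}, \cite{bs}). Put
\[
\widehat\Pi_j=\frac1j\sum_{k=1}^j\mathbf 1\{\Delta_k^{(2)}X\cdot\Delta^{(2)}_{k+1}X<0\},
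\]
and let $\widehat H_j$ be the point of $[H_0,H_1]$ at which $\Pi$ is closest to $\widehat\Pi_j$. We stop counting when the solution becomes large. Let $\nu$ be the largest $j\gs1$ such that
\[
t_{j+2}\ls\min(T,\ell)\qquad\text{and}\qquad\max_{k\ls j+1}|X_k|\ls n^{1/5},
\]
with $\nu=1$ if there is no such $j$. Our estimator is $\widehat H_\nu$. It does not depend on $L$ or on the desired accuracy.

\begin{lem}\label{signs}
There is a constant $c_1>0$ with the following property. Let $(f,g)\in\K$, $0<\eps\ls1$ and $m\eps^2\gs1$. Outside an event of probability at most $Ce^{-cm\eps^2}$, we have $|\widehat H_j-H|\ls\eps$ for every $j$ such that
\[
m\ls j\ls n\ell-1\qquad\text{and}\qquad\max_{k\ls j+1}|f(X_k)|\ls c_1\sqrt{n\eps}.
\]
\end{lem}

\begin{proof}
We may assume $m\ls n\ell$, so that $\eps\gs(n\ell)^{-1/2}$. Then $\delta=c_1^2\eps$ is admissible in Lemma \ref{errors}. Apply that lemma with $r^2=m\delta^2$. Outside an event of probability $e^{-m\delta^2/2}$, for every $j$ as above, at most $m\delta$ indices $k\ls j+1$ have $|e_k|>\delta$.

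By \eqref{ek}, $\Delta^{(2)}_kX$ has the sign of $Z_k$ if $|e_k|\ls\delta<|Z_k|$. Therefore
\[
\Big|\widehat\Pi_j-\frac1j\sum_{k=1}^j\mathbf 1\{Z_kZ_{k+1}<0\}\Big|\ls2\delta+\frac1j\sum_{k=1}^j\mathbf 1\{\min(|Z_k|,|Z_{k+1}|)\ls\delta\}.
\]
The indicators on the right have mean at most $C\delta$. Apply \eqref{maximal} to both sums. Outside an event of probability $Ce^{-cm\delta^2}$ we get $|\widehat\Pi_j-\Pi(H)|\ls C\delta$, and hence $|\widehat H_j-H|\ls C\delta$. It remains to choose $c_1$ so that $Cc_1^2\ls1$.
\end{proof}

\begin{thm}\label{main}
Let $1\ls T\ls\infty$ and $H\in[H_0,H_1]$, and let $\mathcal E$ be given by \eqref{exponent}. The following statements hold for $n\gs n_0$, with $n_0,c,C$ depending only on $H_0,H_1,L$.

\emph{(a)} For all $0<\eps\ls1$,
\[
\sup_{(f,g)\in\K}\pr_{H,f,g}\big(|\widehat H_\nu-H|>\eps\big)\ls C\exp\big(-c\,\mathcal E(H,\eps)\big).
\]

\emph{(b)} If $0<\eps\ls(\ln L)/(3\ln n)$ and $H+3\eps\ls H_1$, then every estimator $\widetilde H$ based on $(X_k)_{t_k\ls T}$ satisfies
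\[
\max_{H'\in\{H,H+3\eps\}}\ \sup_{(f,g)\in\K}\pr_{H',f,g}\big(|\widetilde H-H'|>\eps\big)\gs c\exp\big(-C\,\mathcal E(H,\eps)\big).
\]
The supremum in \emph{(b)} may be restricted to infinitely differentiable pairs with $g\gs1$ and $|g''|\ls L$.
\end{thm}

\begin{proof}
(a) Put $\tau=c_2\min\{T,\ell,\tau_H\}$, with a small constant $c_2\ls1$, and $m=\lfloor n\tau\rfloor-2$. Since $\tau_H\gs n^{-1/2}$, we have $m\eps^2\gs c\,\mathcal E(H,\eps)$. We may therefore assume $m\eps^2\gs1$.

Apply Lemma \ref{growth} with $r$ a small multiple of $\ell\tau^{-H}$. Using $\ell^2\tau_H^{-2H}=n\eps^2\tau_H$, we get
\[
\pr(\nu<m)\ls\pr\big(\sup_{t\ls\tau}|X_t|>n^{1/5}\big)\ls\exp(-c\ell^2\tau^{-2H})\ls\exp(-c\,\mathcal E(H,\eps)).
\]
On $\{\nu\gs m\}$ we have $|f(X_k)|\ls2Ln^{1/5}\ls c_1\sqrt{n\eps}$ for $k\ls\nu+1$, because $\eps\gs(n\ell)^{-1/2}$. Lemma \ref{signs} with $j=\nu$ now proves (a).

(b) Take $\eta=3\eps$ in the first case of \eqref{cases}. The assumption on $\eps$ says exactly that $\sigma\ls L$. Let $A=\{\widetilde H>H+\eps\}$. The error exceeds $\eps$ on $A$ if the index is $H$, and on $A^c$ if it is $H+3\eps$. There are three possibilities for the minimum in \eqref{exponent}.

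If it equals $T$, compare the coefficients $(0,1)$ and $(0,\sigma)$. Lemma \ref{entropy} with $b=h=0$ bounds the relative entropy of the observations by $CnT\eps^2$. Either $Q_1(A^c)\gs1/2$, or \eqref{klevent} applies to $A$. In both cases the claim follows.

If it equals $\ell$, use Proposition \ref{twopoint} with Design A.

If it equals $\tau_H$, use Design B with $\tau=\tau_H\in[n^{-1/2},\ell]$. Here $\tau^{-2\eta}\ls n^\eta\ls L$, so $\mathcal J\ls Cn\eps^2\tau_H$.

In the last two cases, the supremum over $\theta$ is at least the average over $\theta$.
\end{proof}

\begin{rem}\rm
Let $T=1$ and $x\gs C$. Theorem \ref{main} identifies the best accuracy near $H$ at confidence level $1-e^{-x}$ as being of order
\[
\sqrt{\frac xn}\,\max\Big\{1,\Big(\frac x{\ln^2n}\Big)^{1/(4H)}\Big\},
\]
as long as this quantity is at most $c/\ln n$. The corresponding question for the mean of independent observations is studied in \cite{dllo}. At the accuracy $\eps=n^{-1/4}$, which is that of \cite{km} up to logarithms, the optimal exponent is of order $n^{H/(2H+1)}(\ln n)^{2/(2H+1)}$ instead of $\sqrt n$. Part (a) and the Borel--Cantelli lemma also give $\widehat H_\nu-H=O(\sqrt{\ln n/n})$ almost surely.
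\end{rem}

\begin{rem}\rm
Fix a sufficiently large $n$ and let $T\to\infty$. Take Design A with $\eta=(n\ell)^{-1/2}$ in the first case of \eqref{cases}. Then $P_0(A)+P_1(A^c)\gs c$ for every $A$. By dominated convergence in $\theta$, no estimator is consistent as $T\to\infty$ for all $H\in[H_0,H_1]$ and all $(f,g)\in\K$.
\end{rem}

For fixed $\eps$, the size of the increments also carries information about $H$. This changes the power of the logarithm.

\begin{thm}\label{fixed}
Fix $0<\eps<(H_1-H_0)/2$, and put
\[
H_*=H_0+2\eps,\qquad \mathcal E_n=n^{\frac{2H_*}{2H_*+1}}(\ln n)^{\frac{2H_*+2}{2H_*+1}} .
\]
For all $1\ls T\ls\infty$ and $n\gs n_0$,
\[
e^{-C\mathcal E_n}\ls\inf_{\widetilde H}\ \sup_{H\in[H_0,H_1]}\ \sup_{(f,g)\in\K}\pr_{H,f,g}\big(|\widetilde H-H|>\eps\big)\ls e^{-c\mathcal E_n}.
\]
Here $n_0,c,C$ may also depend on $\eps$.
\end{thm}

\begin{proof}
Put $\tau=(\ell/n)^{1/(2H_*+1)}$, so that $n\tau\ell=\ell^2\tau^{-2H_*}=\mathcal E_n$.

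For the lower bound, use Design B in the second case of \eqref{cases}, with $H=H_0$ and $H'=H_*+1/\ell$. Then $\mathcal J\ls C\mathcal E_n$. Apply Proposition \ref{twopoint} to $A=\{\widetilde H>H_0+\eps\}$.

For the upper bound, put $m=\lfloor n\tau\rfloor$ and $\delta=n^{-\gamma}$, where $\gamma=\min(\eps,1-H_1)/4$. If $\max_{k\ls m}|X_k|>1/\delta$, set $\widetilde H=H_0+\eps$. Otherwise set
\[
\widetilde H=-\frac1\ell\ln\Big(\mathop{\rm median}_{1\ls k\ls m}|\Delta^{(2)}_kX|\Big).
\]
The first alternative produces an error larger than $\eps$ only if $H>H_*$. For such $H$, Lemma \ref{growth} bounds its probability by $\exp(-c\ell^2\tau^{-2H})\ls e^{-c\mathcal E_n}$.

Under the second alternative, $|f(X_k)|\ls2L/\delta\ls\sqrt{n\delta}$ and $1/L\ls g(X_k)\ls2L/\delta$ for $k\ls m$. If
\begin{equation}\label{typical}
|e_k|\ls\delta\qquad\text{and}\qquad2\delta\ls|Z_k|\ls1/\delta,
\end{equation}
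then \eqref{ek} gives $n^H|\Delta_k^{(2)}X|\in[\delta/L,4L/\delta^2]\subset[n^{-\eps},n^\eps]$. So it suffices that \eqref{typical} hold for more than half of the indices.

By Lemma \ref{errors} with $r^2=m\ell$, the first condition fails for fewer than $m/4$ indices, outside an event of probability $e^{-m\ell/2}$. The second fails at a given index with probability at most $C\delta$. By \eqref{decoup} and a union bound over subsets, it fails for at least $m/4$ indices with probability at most $2^m(C\delta)^{m/(4q)}\ls e^{-cm\ell}$. Since $m\ell\gs\mathcal E_n/2$, the proof is complete.
\end{proof}

So far the unfavorable coefficients have depended on $n$. They can be joined into one pair.

\begin{thm}\label{single}
Let $T=1$ and $H_0\ls H<H'\ls H_1$. For every sequence of estimators $\widetilde H_n$ there are an infinitely differentiable pair $(f,g)\in\K$ and an index $H^\circ\in\{H,H'\}$ such that, for infinitely many $n$,
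\[
\pr_{H^\circ,f,g}\Big(|\widetilde H_n-H^\circ|\gs\frac{H'-H}2\Big)\gs\exp\Big(-Cn^{\frac{2H'}{2H'+1}}(\ln n)^{\frac{2H'+2}{2H'+1}}\Big)\gs\exp(-n^{2/3}).
\]
\end{thm}

\begin{proof}
Use Design B with $\sigma=1$ and $\tau=(\ell/n)^{1/(2H'+1)}$. Let $p_n$ be the lower bound in Proposition \ref{twopoint}, and put $A_n=\{\widetilde H_n\gs(H+H')/2\}$.

On $(-\infty,\ell]$ the coefficients of this design equal the basic pair $(\frac12\sqrt{1+x^2},1)$. The proof of Proposition \ref{twopoint} for Design B used only three properties of them on this half-line:
\[
f>0,\qquad g\gs1,\qquad |f'-fg'/g|\ls C\lambda .
\]
Consider any fixed smooth pair in $\K$ with $f>0$ and $g\gs1$ that equals the basic pair outside a compact set. For large $n$ we may substitute it for the basic pair on $(-\infty,\ell]$, because $\lambda\gs\ell\to\infty$. The new coefficients are smooth and belong to $\K$, and the proposition holds for them with the same constants.

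We proceed by induction, starting from the basic pair and $b_0=n_0=1$. Given the current pair and the numbers $b_{i-1},n_{i-1}$, choose $n_i>n_{i-1}$ so large that the substitution is allowed and $\ln n_i>b_{i-1}$. The proposition provides a value of $\theta$ for which the resulting pair satisfies
\[
\pr_{H,f,g}(A_{n_i})+\pr_{H',f,g}(A_{n_i}^c)\gs p_{n_i}.
\]
Choose $b_i>b_{i-1}+1$ so that, under each of the two laws, $\sup_{t\ls1}X_t\gs b_i$ has probability at most $p_{n_i}/4$. By pathwise uniqueness, any change of the coefficients beyond $b_i$ leaves the above sum at least $p_{n_i}/2$. Now replace $\theta_j$ by zero whenever $a_j>b_i$. The pair again equals the basic pair outside a compact set, and the induction continues.

The coefficients stabilize on each bounded interval. Their limit is a smooth pair in $\K$ for which the sum is at least $p_{n_i}/2$ for every $i$. One of the two terms is at least $p_{n_i}/4$ infinitely often. The last inequality of the theorem holds for large $n$, since $2H'/(2H'+1)<2/3$.
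\end{proof}

Finally, on the unit interval the loss of concentration requires both coefficients to be allowed to grow.

\begin{prop}\label{bounded}
Let $T=1$ and $(f,g)\in\K$, and suppose that $\sup|f|\ls L$ or $\sup g\ls L$. Then, for $H\in[H_0,H_1]$ and $0<\eps\ls1$,
\[
\pr_{H,f,g}\big(|\widehat H_{n-2}-H|>\eps\big)\ls Ce^{-cn\eps^2}.
\]
\end{prop}

\begin{proof}
We may assume $(n-2)\eps^2\gs1$, so that $\sqrt{n\eps}\gs n^{1/4}$. Apply Lemma \ref{signs} with $m=j=n-2$. If $|f|\ls L$, its condition on $f(X_k)$ always holds. If $g\ls L$, the second part of Lemma \ref{growth}, with $r=c\sqrt{n\eps}$, shows that the condition fails with probability at most $e^{-cn\eps}\ls e^{-cn\eps^2}$.
\end{proof}

\end{document}
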